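# Lossy MDL in High Dimension: When Gaussian Codebooks Fail for Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study universal lossy compression, under squared error, of $n$ independent Gaussian vectors of dimension $p$, when $p/n\to\gamma\ne1$. The covariance has an unknown, uniformly distributed eigenbasis, and its limiting spectrum is non-degenerate with compact support in $(0,\infty)$. Mixtures of i.i.d. Gaussian codebooks attain the optimal rate when the distortion $D$ is at most the bottom $\lambda_-$ of that spectrum. We show that they fail for every larger $D$ below the source variance, provided the limiting sample spectral density is positive exactly on one interval. Every prior, and every penalty satisfying Kraft's inequality, then loses a positive number of bits per sample.

The reason is that the optimal codebook changes character. Up to an explicit distortion $D_c$, which can exceed $\lambda_-$ only when $\gamma>1$, it behaves as if its covariance were $\Sigma-DI$, negative eigenvalues included. Beyond $D_c$, under the one-interval condition, its limiting singular value distribution is discrete. We derive this from a dichotomy for the lossy maximum likelihood estimate that holds for arbitrary data matrices with a regular limiting spectrum.

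## 1 Introduction

A universal lossy compressor chooses its codebook from the data and pays for that choice. Madiman, Harrison and Kontoyiannis [1] treat the choice as statistical inference. Codes correspond to distributions $Q$ on the reproduction space [2], and the idealized code-length of the data $X$ is $-\log Q(B(X,D))$, where $B(X,D)$ is a distortion ball. Minimizing over a family $\{Q_\theta\}$ gives the lossy maximum likelihood estimate (LMLE). Adding a penalty gives the lossy minimum description length (MDL) estimate.

The first example in [1] is the family of i.i.d. Gaussian codebooks. Its vector form underlies transform coding: for a $N(0,\Sigma)$ source the best codebook is Gaussian, with covariance given by reverse water-filling. In fixed dimension, not knowing $\Sigma$ has no effect on the rate. We ask what happens when the number of parameters is comparable to the number of samples, so that the description of the model matters to first order.

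More precisely, the data are $n$ vectors in $\mathbb R^p$, with $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. Put $N=\max(n,p)$, $M=\min(n,p)$ and $c=\lim M/N\in(0,1)$. Arrange the data as an $N\times M$ matrix and divide by $\sqrt N$ to obtain $X$. The mean squared error per sample and the distortion ball are
$$d(X,Y)=\|X-Y\|_F^2/M,\qquad B(X,D)=\{Y:d(X,Y)\le D\}.$$
A code is a quantizer followed by a prefix-free encoder. It *operates at distortion level* $D$ if every $X$ is reproduced within $B(X,D)$. Lengths are in nats, and $\|\cdot\|$ is the operator norm.

The classical theory of universal lossy coding keeps the alphabet or the dimension fixed [2, 3, 4, 5]. The high-dimensional result of [6] concerns universality over distortion measures. The closest precedent for our dichotomy is Rose's theorem [7]: for a scalar source, the optimal reproduction is discrete unless the Shannon lower bound is tight. Our lossy likelihoods are related to spherical integrals [8, 9]. The variational formula of [8] is stated for spectra of finite logarithmic energy, which discrete spectra do not have, and we do not use it.

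Theorem 1 below is a standard covering argument. The closed-form rate combines the Shannon lower bound with known random matrix formulas [10, 11, 12]. The main new points are the discreteness theorem and the exact range in which Gaussian codebooks are optimal.

## 2 Inference and Lossy Compression in High Dimension

The group $O(N)\times O(M)$ acts on matrices by left and right multiplication. We write $gX$ for the action and $\Pr_g$ for Haar probability. Let $\mu_X$ be the empirical distribution of the eigenvalues of $X^TX$.

For $\theta\in[0,\infty)^M$, let $Q_\theta$ be the uniform distribution on the matrices with squared singular values $\theta$, and let $\nu_\theta$ be the empirical distribution of $\theta$. For any such matrix $Y$,
$$Q_\theta(B(X,D))=\Pr\nolimits_g\{d(gX,Y)\le D\}.\tag{1}$$
The LMLE $\hat\theta_n$ is any minimizer in
$$\Lambda(X,D)=\min_\theta\,[-\log Q_\theta(B(X,D))].$$
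This family has only $M$ parameters, so it needs no first-order penalty.

**Theorem 1 (Optimality of the LMLE).** Fix $D>0$ and $C<\infty$.

1. If a code with length function $L$ operates at distortion level $D$, then $\Pr_g\{L(gX)\le\Lambda(X,D)-u\}\le e^{-u}$ for all $X$ and $u>0$.
2. There are codes operating at distortion level $D$ with $L(X)\le\Lambda(X,D)+O(n\log n)$, uniformly over $d(X,0)\le C$.

We say that $X_n$ *has spectrum* $\mu$ if $\sup_n\|X_n\|<\infty$ and $\mu_{X_n}\to\mu$ weakly. A sequence $\theta_n$ is *efficient* if, for some $D_n\to D$,
$$-\log Q_{\theta_n}(B(X_n,D_n))\le\Lambda(X_n,D)+o(n^2).$$
An *optimal spectrum* is a weak limit of $\nu_{\theta_n}$ along a subsequence on which $\theta_n$ is efficient. Every limit point of $\nu_{\hat\theta_n}$ is one. We call a distribution *discrete* if its support has at most two accumulation points.

## 3 Gaussian Codes vs. Maximum Likelihood

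Let $Q^K$ be the law of $n$ i.i.d. $N(0,K)$ vectors, arranged and normalized as above. A prior $w$ on positive semidefinite matrices gives the idealized code-length
$$L_w(X)=-\log\int Q^K(B(X,D))\,w(dK).$$
If a penalty $\ell_n(K)$ satisfies Kraft's inequality, the lossy MDL length $\inf_K[\ell_n(K)-\log Q^K(B(X,D))]$ is at least $L_w(X)$ for $w\propto e^{-\ell_n}$. We say that *Gaussian codes are deficient* if there is an $\epsilon>0$ such that, for every sequence of priors $w_n$,
$$\Pr\{L_{w_n}(X)\ge\Lambda(X,D)+\epsilon np\}\to1 .$$

Let $W$ be a standard Gaussian $n\times p$ matrix. Let $T$ be symmetric with limiting spectral distribution $H$, which may charge negative numbers. The Marchenko–Pastur law $\mathrm{MP}(H)$ is the limiting spectral distribution of $WTW^T/N$, with the $n-p$ trivial zeros removed when $p<n$. Write $H-t$ for $H$ shifted down by $t$, and $\mu_1=\mathrm{MP}(\delta_1)$. Put
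$$\chi(\mu)=\frac c2\iint\log|x-x'|\,d\mu\,d\mu+\frac{1-c}2\int\log x\,d\mu,\qquad R_L(D)=\chi(\mu)-\chi(\mu_1)-\frac12\log D .$$
Let $\lambda_-=\min\operatorname{supp}H$ and $\bar\lambda=\int\lambda\,dH$. Define $D_c=\lambda_-$ if $\gamma<1$, and
$$D_c=\sup_{u<\lambda_-}\Big\{u+(1-c)\Big(\int\frac{dH(\lambda)}{\lambda-u}\Big)^{-1}\Big\}\quad\text{if }\gamma>1.\tag{2}$$
If $H$ is not a point mass, Jensen's inequality gives $D_c<\bar\lambda$. For $\gamma>1$ we have $D_c\ge\lambda_-$, with strict inequality exactly when $H(\{\lambda_-\})<1-c$.

**Theorem 2 (Three regimes).** Suppose that:

i. Given a Haar orthogonal matrix $O$, the $n$ vectors are i.i.d. $N(0,O\Sigma_nO^T)$;

ii. $\sup_n\|\Sigma_n\|<\infty$, and the spectral distribution of $\Sigma_n$ converges to $H$, which is not a point mass and has $\lambda_->0$.

Then, with $\mu=\mathrm{MP}(H)$, the following hold:

1. If $0<D\le\lambda_-$, then $\Lambda(X,D)/np\to R_L(D)$ and $\nu_{\hat\theta_n}\to\mathrm{MP}(H-D)$ with probability one (w.p.1). There are priors with $L_{w_n}(X)/np\to R_L(D)$ in probability.
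2. If $\lambda_-<D\le D_c$, the two almost sure limits still hold, but Gaussian codes are deficient.
3. Let $D_c<D<\bar\lambda$, and suppose the density of $\mu$ is positive exactly on one interval. Then w.p.1, $\liminf\Lambda(X,D)/np>R_L(D)$ and every limit point of $\nu_{\hat\theta_n}$ is discrete. Gaussian codes are deficient.

The priors may depend on $\Sigma_n$ and $D$, so only the eigenbasis is unknown. The one-interval condition holds for every $\gamma\neq1$ if $H$ is supported on an interval and has a density bounded below there (Section 7).

**Example. A moving-average spectrum.** Let $H$ be the arcsine law on $[1-\varrho,1+\varrho]$, with $0<\varrho<1$. Gaussian codes are optimal for $D\le1-\varrho$ and deficient for $1-\varrho<D<1$. For $\gamma>1$, formula (2) gives $D_c=1-\varrho\sqrt{2\gamma-1}/\gamma$. With $\varrho=0.8$ and $p=2n$, the regimes change at $D=0.2$ and $D\approx0.307$.

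The third regime has an MDL reading. When $k$ positive singular values of a codeword coincide, no basis of the corresponding subspace has to be specified, and the orbit loses $k(k-1)/2$ dimensions. In the limit, the unpenalized LMLE makes this simplification even if the population spectrum is continuous. Gaussian codewords cannot do so, because their singular values repel. Merging close eigenvalues has been advocated on grounds of parsimony in principal component analysis [13].

## 4 A Dichotomy for General Spectra

Write $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. Suppose $Y_n$ has spectrum $\nu$, and $W$ is now a standard Gaussian $N\times M$ matrix. Then the spectral distribution of $Y_n+\sqrt{t/N}\,W$ converges to a law $\nu\boxplus t$. The equation of Dozier and Silverstein [16] says that $\mu=\nu\boxplus t$ if and only if, for large $\omega$,
$$G_\mu\big(a(\omega)b(\omega)\big)=\frac{G_\nu(\omega)}{b(\omega)},\qquad b=1+tcG_\nu,\quad a=\omega b+\delta,\quad\delta=t(1-c).\tag{3}$$
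Since $1/b=1-tcG_\mu(ab)$, the law $\nu$ is determined by $\mu$ and $t$.

We call $\mu$ *regular* if:

i. It has a continuous density $f$, positive exactly on an interval $(x_-,x_+)$ with $0<x_-<x_+<\infty$;

ii. $G_\mu$ extends continuously to the closed upper half-plane;

iii. $1-c+cx_-G_\mu(x_-)>0$.

**Theorem 3 (Dichotomy).** Let $X_n$ be any matrices with spectrum $\mu$, where $\mu$ has a bounded density, compact support in $(0,\infty)$ and mean $\bar x$. Let $0<D<\bar x$.

1. Suppose $\mu=\nu\boxplus D$ for some compactly supported $\nu$ on $[0,\infty)$. Then $\Lambda(X_n,D)/np\to R_L(D)$, the only optimal spectrum is $\nu$, and every bounded $\theta_n$ with $\nu_{\theta_n}\to\nu$ is efficient.
2. Otherwise $\liminf\Lambda(X_n,D)/np>R_L(D)$. If in addition $\mu$ is regular, every optimal spectrum is discrete and has mean $\bar x-D$.

In the second case we do not evaluate the rate, nor prove that the optimal spectrum is unique or finitely supported. The deficiency $\epsilon$ in Theorem 2 comes from a compactness argument and is not explicit.

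## 5 Coding Bounds

Put $\operatorname{dist}(X,X')=\min_gd(gX,X')^{1/2}$. This is the root mean square distance between the ordered singular values.

**Lemma 1.**

(a) For $0<D\le D'$, we have $\Lambda(X,D)\le\Lambda(X,D')+\frac{np}2\log(D'/D)+O(\log n)$.

(b) If $\operatorname{dist}(X,X')\le\epsilon$, then $Q_\theta(B(X,D))\le Q_\theta(B(X',(\sqrt D+\epsilon)^2))$.

(c) For each $C$ there is an $a_0>0$ such that, for large $n$, all $\theta$, $\|X\|\le C$ and $0\le D\le D'\le d(X,0)-1/C$,
$$Q_\theta(B(X,D'))\ge e^{a_0np(D'-D)}Q_\theta(B(X,D)).$$

*Proof.* By (1), $e^{-\Lambda(X,D)}$ is the largest mass that the uniform law on the orbit of $X$ gives to a ball $B(Y,D)$. A ball of radius $R\geq 1$ in $\mathbb R^m$ can be covered by $O(m^{5/2}R^m)$ unit balls [17], which gives (a). Part (b) is the triangle inequality.

For (c), since $M<N$ we may take $g$ in $SO(N)\times SO(M)$. This group has Ricci curvature at least $(M-2)/4$ in the Hilbert–Schmidt metric, and $F(g)=d(gX,Y)^{1/2}$ is Lipschitz with constant $C\sqrt{2/M}$. Let $\Phi$ be the normal distribution function. By the Gaussian isoperimetric inequality of [18], $\Phi^{-1}(\Pr\{F\le r\})$ increases in $r$ at rate at least $a_1n$, for some $a_1>0$.

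In particular, the median of $F$ is at least $(EF^2)^{1/2}-O(1/n)$, and $EF^2\ge d(X,0)$. Hence $\Phi^{-1}(\Pr\{F\le\sqrt{D'}\})\le-a_2n$ for some $a_2>0$. Now use $(\log\Phi)'(s)\ge|s|$ for $s<0$. ∎

*Proof of Theorem 1.* At most $e^{\Lambda-u}$ codewords have length at most $\Lambda-u$. Each covers a fraction at most $e^{-\Lambda}$ of the orbit. This proves part 1.

For part 2, take a $1/n$-net $\mathcal N$ of $\{d(X,0)\le C\}$ in the metric $\sqrt d$, with $\log|\mathcal N|=O(n^2\log n)$. Let $\bar Q$ be the average of the $e^{O(n\log n)}$ laws $Q_\theta$ whose singular values are multiples of $1/n$ not exceeding $n$. If $X'\in\mathcal N$ is nearest to $X$, then
$$q(X'):=\bar Q\big(B(X',(\sqrt D-1/n)^2)\big)\ge e^{-\Lambda(X,(\sqrt D-3/n)^2)-O(n\log n)}\ge e^{-\Lambda(X,D)-O(n\log n)}.$$

Draw i.i.d. codewords from $\bar Q$. By the union bound, some realization puts a codeword in each of these balls at an index at most $\lceil(1+\log|\mathcal N|)/q(X')\rceil$. Encode that index with an Elias code. Since $\Lambda=O(n^2)$ by Lemma 1(a), the overhead is $O(\log n)$. Matrices with $d(X,0)>C$ are flagged and quantized on a lattice. ∎

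By Lemma 1(a,b), efficiency depends only on $\mu$, not on the sequence $X_n$.

When $D<\bar x$, we may also assume that efficient sequences are bounded. Indeed, let $Y$ lie in the orbit $\theta_n$, and let $Y'$ be its projection on the convex set $\{\|Y\|\le\sup_n\|X_n\|\}$. Then $d(gX_n,Y')\le d(gX_n,Y)-d(Y,Y')$. So $Y'$ is efficient, and Lemma 1(a,c) forces $d(Y,Y')\to0$.

*Proof of Theorem 3, apart from its last sentence.* For a matrix with i.i.d. $N(0,s/N)$ entries, $\mu_X$ satisfies a large deviation principle with speed $np$ and rate
$$\frac1{2s}\int x\,d\mu-\chi(\mu)+\chi(\mu_1)+\frac12\log\frac se;$$
see [10, §5.5]. Comparing $s=1$ with $s=2$ shows that, in a small weak neighbourhood of $\mu$, matrices with $d(X,0)>\bar x+\epsilon$ carry a negligible share of the probability.

Let $T=\{X:\operatorname{dist}(X,X_n)\le\epsilon_n\}$, where $\epsilon_n\to0$ slowly enough. Dividing by the Gaussian density gives
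$$\operatorname{vol}T=e^{npR_L(D)+o(n^2)}\operatorname{vol}B(0,D).$$
For $Y$ in the orbit $\theta$, invariance gives $\operatorname{vol}(T\cap B(Y,D'))=\int_TQ_\theta(B(X,D'))\,dX$. By Lemma 1(b),
$$Q_\theta(B(X_n,D'-o(1)))\le\frac{\operatorname{vol}(T\cap B(Y,D'))}{\operatorname{vol}T}\le Q_\theta(B(X_n,D'+o(1))).\tag{4}$$
Thus $\Lambda(X_n,D)\ge npR_L(D)-o(n^2)$.

Let $Y_n$ have spectrum $\nu$, and put $X'=Y_n+\sqrt{D/N}\,W$. If $\mu=\nu\boxplus D$, then with probability tending to one $X'\in T$ and $d(X',Y_n)=D+o(1)$. The density of $X'$ on this shell is $e^{o(n^2)}/\operatorname{vol}B(0,D)$. So (4) shows that $Y_n$ attains the lower bound.

Conversely, suppose $Y_n$ attains the lower bound along a subsequence. Then (4) gives $\Pr\{X'\in T\}\ge e^{-o(n^2)}$. By Gaussian concentration $\operatorname{dist}(X',X_n)\to0$ in probability, so $\mu=\nu\boxplus D$. This proves both the uniqueness in part 1 and the strict inequality in part 2. ∎

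## 6 Discreteness

Let $\mu$ be regular and $I=[x_-,x_+]$. Let $\theta_n$ be bounded and efficient along a subsequence, with $\nu_{\theta_n}\to\nu$. We derive linear equations for the overlaps between the singular vectors of the data and of the codeword, and then solve them.

### 6.1 Lloyd's conditions

We first replace $X_n$ by a random matrix with a density. Put $q(x)=(1-c)/x+2c\operatorname{Re}G_\mu(x)$ on $I$, and extend $q$ continuously by constants. With $V'=q$, let $X$ have density
$$P(X)\propto\exp\{-(M/2c)\operatorname{tr}V(X^TX)\}.$$

The function $V(x)-(1-c)\log x-2c\int\log|x-x'|\,d\mu(x')$ is constant on $I$. It is larger elsewhere, because $(1-c)/x+2cG_\mu(x)$ decreases on each component of $(0,\infty)\setminus I$. So $\mu$ is the equilibrium measure of this ensemble, and $\mu_X\to\mu$ in probability [10, §5.5].

Given the other eigenvalues $x_j$, one eigenvalue has density at most $e^{Cn}(1+x)^Ne^{-Mq(x_+)x/2c}$, where $q(x_+)>0$. To see this, use $|x-x_j|\le(1+x)(1+x_j)$, and bound the normalizer below by Jensen's inequality on $[1,2]$.

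Hence $\|X\|$ has uniformly bounded moments. There are also sets $\mathcal X_n$ with $P(\mathcal X_n)\to1$ on which $\|X\|\le C$ and $\operatorname{dist}(X,X_n)=o(1)$.

Given $X$, draw $Y$ from
$$Z(X)^{-1}\exp\{-np\,(d(X,Y)-D)_+/D\}\,Q_{\theta_n}(dY),$$
and write $\langle\cdot\rangle$ for this conditional expectation. Put $A=X^TX$ and $A'=Y^TY$. Write the singular value decompositions as
$$X=\sum_i\sqrt{x_i}\,u_iv_i^T,\qquad Y=\sum_j\sqrt{y_j}\,u'_jv_j'^T,\qquad x_1\le\dots\le x_M .$$
Let $r_i=u_i^TYv_i$, and let $(r_i^*)$ be the increasing rearrangement of $(|r_i|)$. The next lemma contains versions of Lloyd's centroid and nearest-neighbour conditions.

**Lemma 2.** In probability, for every integer $l\ge0$,
$$d(X,Y)\to D,\qquad\frac1M\operatorname{tr}\big(A'^{\,l}Y^T(X-Y)\big)\to0,\qquad\frac1M\sum_i|r_i-r^*_i|\to0 .$$
Moreover $\liminf\Pr\{d(X,Y)>D\}>0$.

*Proof.* Let $\Lambda_n=\Lambda(X_n,D)$. Uniformly for $X\in\mathcal X_n$, efficiency gives $Z(X)\ge e^{-\Lambda_n-o(n^2)}$. For every $\theta$, Lemma 1 gives
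$$\log Q_\theta(B(X,D'))\le-\Lambda_n+o(n^2)+np\cdot\begin{cases}(D'-D)/2D,&D'\ge D,\\-a_0(D-D'),&D'\le D.\end{cases}$$
Integrating the first bound against the weight shows that $d(X,Y)\le D+o(1)$ in probability.

Let $\Psi$ be a map, possibly depending on $X$, that carries $Q_{\theta_n}$ to some $Q_\theta$. The second bound gives
$$\Pr\{d(X,\Psi Y)\le D-\epsilon\mid X\}\le e^{-a_0\epsilon np+o(n^2)}.$$
So no map in a family of $e^{o(n^2)}$ such maps lowers the distortion by more than $o(1)$. The identity map gives the first limit. The maps $Y\mapsto Y(1\pm\epsilon A'^{\,l})$ give the second, on letting $\epsilon\to0$.

Next use the $2^MM!$ maps that permute the pairs $(u_i,v_i)$ and change the signs of the $u_i$. They give $M^{-1}\sum\sqrt{x_i}(r_i^*-r_i)\to0$. The two non-negative sums
$$M^{-1}\sum\sqrt{x_i}\,(|r_i|-r_i),\qquad M^{-1}\sum\sqrt{x_i}\,(r^*_i-|r_i|)$$
therefore tend to zero. As $x_->0$, the first shows that $r$ and $|r|$ are close.

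Write the second as an integral over the level sets $E=\{i:|r_i|>s\}$. Let $E^*$ be the set of the $|E|$ largest indices. Since $\mu$ has no atoms, $|E\triangle E^*|\ge\epsilon M$ implies $\sum_{E^*}\sqrt{x_i}-\sum_E\sqrt{x_i}\ge\epsilon'M$, for some $\epsilon'>0$ and all large $n$. This gives the third limit.

Finally, Lemma 1(c) with $D'=D+1/np$ shows that, on $\mathcal X_n$, the conditional odds of $\{d>D\}$ are at least $e^{-1/D}(e^{a_0}-1)$. ∎

### 6.2 The overlap equations

Write $\tilde k(x)=\mathrm{p.v.}\!\int_I k(x')(x-x')^{-1}dx'$. Let $\kappa,\eta$ be measures in the variables $(x,y)$. We write $k_\psi,e_\psi$ for the Lebesgue densities of the $x$-marginals of $\psi(y)\kappa$ and $\psi(y)\eta$.

**Lemma 3.** The mean of $\nu$ is $\bar x-D$. There are $t>0$, a probability measure $\kappa$ with marginals $\mu,\nu$, and a signed measure $\eta$, such that:

(a) The marginals of $|\eta|$ are at most $C\mu$ and $C\sqrt y\,\nu$. The marginals of $\eta$ are $v(x)\mu$ and $y\nu$, where $v$ is bounded, non-negative and non-decreasing.

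(b) Put $\mathcal Dk=vk+tcx(k\tilde f-f\tilde k)$ and $\delta=t(1-c)$. For every continuous $\psi$,
$$\mathcal Dk_\psi=e_\psi,\qquad(\mathcal D+\delta)e_\psi=x\,k_{y\psi}.\tag{5}$$

*Proof.* Define
$$\kappa_n=\frac1M\sum_{i,j}(v_i\cdot v'_j)^2\delta_{(x_i,y_j)},\qquad\eta_n=\frac1M\sum_{i,j}\sqrt{x_iy_j}\,(u_i\cdot u'_j)(v_i\cdot v_j')\,\delta_{(x_i,y_j)}.$$
Their moments are $M^{-1}\operatorname{tr}(A^kA'^{\,l})$ and $M^{-1}\operatorname{tr}(A'^{\,l}Y^TXA^k)$. The $x$-marginal of $\eta_n$ is $M^{-1}\sum\sqrt{x_i}\,r_i\delta_{x_i}$. By the Cauchy–Schwarz inequality and Lemma 2, every limit in law of $(\kappa_n,\eta_n)$ satisfies (a) almost surely. Lemma 2 with $l=0$ gives the mean of $\nu$.

Let $S=(2/D)\mathbf 1\{d(X,Y)>D\}$. Minus the $X$-gradient of the logarithm of the joint density is
$$\xi=(M/c)Xq(A)+NS(X-Y)-N\langle S(X-Y)\rangle .$$
The matrix $\langle SY\rangle$ is fixed by the stabilizer of $X$, so it equals $\sum_i\langle Sr_i\rangle u_iv_i^T$. Therefore
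$$\xi=N\Big(\sum_ih_iu_iv_i^T-SY\Big),\qquad h_i=\sqrt{x_i}\Big(\frac M{cN}q(x_i)+S-\langle S\rangle\Big)+\langle Sr_i\rangle .$$

Regard $\beta_i=\sqrt{x_i}\,h_i$ as a step function $\beta_n$ of $i/M$. By Lemma 2, $\langle Sr_i\rangle$ is close in $L^1$ to the bounded monotone function $\langle Sr_i^*\rangle$. So $\beta_n$ is tight in $L^1[0,1]$.

Pass to a subsequence on which $(\kappa_n,\eta_n,\beta_n,S)$ converges in law to $(\kappa,\eta,\beta,S)$. We view the bounded function $\beta$ as a function of $x\in I$ through the quantiles of $\mu$. Integrals of $\beta_n$ times a polynomial against $\kappa_n$ or $\eta_n$ converge as well. This follows from the marginal bounds, on approximating $\beta$ in $L^1(\mu)$ by continuous functions.

Let $\Gamma$ be a polynomial in finitely many moments of $(\kappa_n,\eta_n)$, and let $\varphi,\psi$ be polynomials. Consider the vector fields
$$F_1=X\varphi(A)\psi(A'),\qquad F_2=Y\psi(A')A\varphi(A).$$
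Integration by parts in $X$ gives $E[\Gamma(\xi\cdot F-\operatorname{div}F)]=E[\nabla\Gamma\cdot F]=O(1)$.

To compute the divergences, note that the linear map $U\mapsto R_1UR_2$ has trace $\operatorname{tr}R_1\operatorname{tr}R_2$. The terms of the form $U\mapsto R_1U^TR_2$ contribute only $O(n)$. We also use
$$\iint\frac{\phi(x)-\phi(x')}{x-x'}\,k(x)f(x')\,dx\,dx'=\int\phi\,(k\tilde f+f\tilde k),\qquad\phi(x)=x\varphi(x).$$
Divide by $NM$ and let $n\to\infty$. The moment bounds on $\|X\|$ give uniform integrability. We find that $E[\Gamma\int\varphi\,\Delta_i]=0$ for $i=1,2$, where
$$\begin{aligned}\Delta_1&=\beta k_\psi-Se_\psi-(1-c)k_\psi-cx(k_\psi\tilde f+f\tilde k_\psi),\\ \Delta_2&=\beta e_\psi-Sx\,k_{y\psi}-cx(e_\psi\tilde f+f\tilde e_\psi).\end{aligned}$$

Since $\Gamma$ and $\varphi$ are arbitrary, $\Delta_1=\Delta_2=0$ almost surely once $\beta$ and $S$ are replaced by their conditional expectations $\bar\beta$ and $s$ given $(\kappa,\eta)$. By Lemma 2, $Es>0$. Fix a realization with $s>0$ on which all these properties hold, and put $t=1/s$.

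The first equation with $\psi=1$ reads $\bar\beta=sv+1-c+2cx\tilde f$. Substituting this gives (5) for polynomials $\psi$, and hence for continuous $\psi$. ∎

### 6.3 Solving the equations

**Proposition 4.** Under (a) and (b) of Lemma 3, either $\nu$ is discrete or $\mu=\nu\boxplus t$.

In the second case, comparing means gives $t=D$. The proposition therefore completes the proof of Theorem 3.

*Proof. Step 1: The index.* The second equation in (5), with $\psi=1$, shows that
$$\int\frac{v(x)-v(x')}{x-x'}f(x')\,dx'$$
is essentially bounded on $I$. So the monotone function $v$ has no interior jump, and we may take it continuous on $I$.

Put $\alpha=v+\delta+tcx(\tilde f+i\pi f)$. By regularity, $\alpha$ is continuous, has positive imaginary part inside $I$, and is real and positive at $x_\pm$. Let $y_\pm$ be the values of $\alpha(\alpha-\delta)/x$ at $x_\pm$. Let $J=(\max(y_-,0),y_+)$, which may be empty. On $L^2(I)^2$ define
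$$\mathcal T_\omega=\mathcal D+\delta-\mathsf C_\omega,\qquad\mathsf C_\omega=\begin{pmatrix}\delta&1\\x\omega&0\end{pmatrix}.$$

Let $\Pi k=\frac12k+\frac i{2\pi}\tilde k$ be the Riesz projection. Then $\mathcal T_\omega=(\alpha-\mathsf C_\omega)\Pi+(\bar\alpha-\mathsf C_\omega)(1-\Pi)$.

We use the classical index theorem [19]. If $\mathsf G$ is a continuous invertible matrix function on $\mathbb R$, equal to the identity outside a compact set, then $1+(\mathsf G-1)\Pi$ is Fredholm on $L^2$, with index minus the winding number of $\det\mathsf G$. Take $\mathsf G=(\bar\alpha-\mathsf C_y)^{-1}(\alpha-\mathsf C_y)$ on $I$, and the identity elsewhere. The operator is block triangular, with the identity as its block outside $I$, so the conclusion applies to $\mathcal T_y$.

For $y\ge0$, we have $\det(\alpha-\mathsf C_y)=\alpha(\alpha-\delta)-xy=(\alpha-a^+)(\alpha-a^-)$, with real $a^-\le0<a^+$. This has no zero on $I$ unless $y=y_\pm$. Both factors stay in the closed upper half-plane. At $x_\pm$ the second factor is positive, and the first is negative exactly when $y>y_\pm$. Hence, for $y\ne y_\pm$,
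$$\operatorname{ind}\mathcal T_y=\mathbf 1\{y>y_-\}-\mathbf 1\{y>y_+\}.$$

*Step 2: The kernel.* We prove a version of Coburn's lemma. Let $\ell(k,e)=\int k$ and $\mathbf j=(0,xf)$. Since $\mathcal D(xk)-x\mathcal Dk=tc\,xf\int k$,
$$\mathcal T_\omega\mathsf C_\omega-\mathsf C_\omega\mathcal T_\omega=tc\,\omega\,\mathbf j\,\ell(\cdot).\tag{6}$$

Let $\omega\ne0$, and suppose $\ell$ vanishes on $\ker\mathcal T_\omega$. Then the kernel is invariant under $\mathsf C_\omega$, hence under $\mathsf C_\omega^2-\delta\mathsf C_\omega=x\omega$. So for $(k,e)$ in the kernel, all moments of $k$ vanish. Thus $k=0$ and $e=\mathcal Dk=0$.

Similarly, suppose $\mathbf j$ annihilates the kernel of the transpose $\mathcal T_\omega'$. Then that kernel is invariant under $\mathsf C_\omega^T$ and $x$. Its elements have zero second component, and applying $\mathsf C_\omega^T$ shows that they vanish.

For $\mathbf k\in\ker\mathcal T_\omega$ and $\mathbf p\in\ker\mathcal T'_\omega$, equation (6) gives $\ell(\mathbf k)\int\mathbf j\cdot\mathbf p=0$. So one of the two kernels is trivial. With Step 1, this gives:

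- For positive $y\notin J\cup\{y_\pm\}$, the operator $\mathcal T_y$ is left invertible.
- The pair $(\mathcal T_\omega,\ell)$ is invertible on a connected complex neighbourhood $U\not\ni0$ of $J$. So on $U$ the kernel of $\mathcal T_\omega$ is spanned by an analytic vector $\mathbf k_\omega=(k^\omega,e^\omega)$ with $\int k^\omega=1$.

The same argument applies to the scalar operator $\mathcal D$, with $x$ in place of $\mathsf C_\omega$. If $y_->0$, then $\alpha(x_\pm)>\delta$, so $\mathcal D$ has index zero and is injective. An atom of $\nu$ at $0$ would give a non-zero element of $\ker\mathcal D$, on letting $\psi\to\mathbf 1_{\{0\}}$ in (5). So $y_->0$ implies $\nu(\{0\})=0$.

*Step 3: The alternative.* For non-real $\omega$, let $\boldsymbol\varphi=(\varphi_1,\varphi_2)=(k_\psi,e_\psi)$ with $\psi(y)=1/(\omega-y)$. By (5) and (a),
$$\mathcal T_\omega\boldsymbol\varphi=-\mathbf j,\qquad\int\varphi_1=G_\nu(\omega),\qquad\int\varphi_2=\omega G_\nu(\omega)-1 .$$
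Near a point where $\mathcal T_y$ is left invertible there is an analytic left inverse, so $G_\nu$ is analytic there. Hence $\operatorname{supp}\nu\subset J\cup\{0,y_-,y_+\}$. If $J$ is empty we are done.

Let $m(\omega)=\int e^\omega$. By (6), $tc\omega\boldsymbol\varphi+\mathsf C_\omega\mathbf k_\omega$ lies in the kernel for non-real $\omega\in U$. Applying $\ell$ identifies it:
$$tc\,\omega\boldsymbol\varphi+\mathsf C_\omega\mathbf k_\omega=(tc\,\omega G_\nu+\delta+m)\,\mathbf k_\omega.\tag{7}$$
Integrating the second component gives
$$tc\,\omega\,(\omega-m)\,G_\nu=tc\,\omega+(\delta+m)m-\omega\int xk^\omega .$$
The right side is analytic on $U$. If $m(\omega)\not\equiv\omega$, then $G_\nu$ is meromorphic on $U$. The support of $\nu$ can then accumulate only at the two ends of $J$, so $\nu$ is discrete.

*Step 4: The case $m(\omega)\equiv\omega$.* By Steps 2 and 3, $\nu$ is carried by the closure of $J$. Take $a,b$ as in (3) and $z=ab$. Then (7) gives
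$$k^\omega=tc\,\frac{a\varphi_1+\varphi_2}{z-x},\qquad\frac{e^\omega}\omega=tc\,\frac{x\varphi_1+b\varphi_2}{z-x}.\tag{8}$$
It also shows that the moments $k_j=\int x^jk^\omega$ and $e_j=\omega^{-1}\int x^je^\omega$ satisfy
$$k_0=1,\qquad e_j=bk_j-tc\int x^j\varphi_1,\qquad k_{j+1}=ae_j-tc\int x^j\varphi_2.\tag{9}$$
This recursion continues them analytically from $U$ to all non-real $\omega$.

We claim that if an endpoint $y_0$ of $J$ is an atom of $\nu$, then $k_j$ and $e_j$ are $o(1/\epsilon)$ at $\omega=y_0+i\epsilon$. In the upper half-plane,
$$\operatorname{Im}b<0,\qquad\operatorname{Im}a=\operatorname{Im}\omega\,\Big(1-tc\int\frac{y\,d\nu}{|\omega-y|^2}\Big).$$
If $\operatorname{Im}a<0$, then $z=ab$ is not a positive real number. When $y_0>0$, this holds throughout a small half-disc about $y_0$.

When $y_0=0$ and $\operatorname{Im}a\ge0$, use $\operatorname{Re}\frac\omega{\omega-y}\ge-\frac{|\omega|y}{|\omega-y|^2}$ for $y>0$. It gives $\operatorname{Re}(\omega b)\ge tc\,\nu(\{0\})-2|\omega|$. So $|z|=|\omega b|\,|\omega b+\delta|/|\omega|$ is large for small $\omega$.

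In all cases $z\notin I$ on a half-disc about $y_0$. This half-disc meets $U$, so (8) represents the continued moments on all of it.

At $\omega=y_0+i\epsilon$ we have $\|\varphi_i\|_1=O(1/\epsilon)$. If $y_0>0$, then $|a|\asymp|b|\asymp1/\epsilon$. If $y_0=0$, then $|a|\asymp1$ and $|b|\asymp1/\epsilon$, while $\|\varphi_2\|_1=o(1/\epsilon)$ by (a). The claim follows from (8).

Now suppose $k_j$ is a polynomial. By (9), $e_j$ is a polynomial plus the Cauchy transform of a signed measure dominated by a multiple of $\nu$. That measure vanishes on $J$ by analyticity, and at the endpoints by the claim. The same reasoning applies to $k_{j+1}$. Writing $[\,\cdot\,]_+$ for the polynomial part at infinity, we obtain by induction
$$e_j=[bk_j]_+,\qquad k_{j+1}=[ae_j]_+,\qquad\int x^jd\mu=\int k_j\,d\nu .$$
The last identity says that the measure just found for $e_j$ has total mass zero.

Finally, $[b\phi]_+(y)=\phi(y)+tc\int\frac{\phi(y)-\phi(y')}{y-y'}\,d\nu(y')$. For large $\zeta$, the function $E(y)=1/(\zeta-y)$ therefore satisfies
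$$[bE]_+=b(\zeta)E,\qquad[aE]_+=a(\zeta)E-1 .$$
So the coefficients of $E/b(\zeta)$ and $E$, expanded in powers of $1/z(\zeta)$, obey the same recursion as $k_j$ and $e_j$. Hence $E/b(\zeta)=\sum_jk_jz(\zeta)^{-j-1}$. Integrating against $\nu$ gives (3). ∎

## 7 Proof of Theorem 2

Put $\Xi=1-c+czG$. By [14], the transform $G$ of $\mathrm{MP}(H)$ satisfies
$$G=\int\frac{dH(\lambda)}{z-\lambda\Xi}\quad(\gamma<1),\qquad\Xi=\int\frac{dH(\lambda)}{1-c\lambda G}\quad(\gamma>1).\tag{10}$$
Here $H$ need not have bounded support. Equation (10) determines the transform of $H$ on an open set, so $H\mapsto\mathrm{MP}(H)$ is injective. By [15], $G$ extends continuously to $\mathbb R\setminus\{0\}$, and $\mathrm{MP}(H)$ has a continuous density there.

*Regularity.* The data have spectrum $\mu=\mathrm{MP}(H)$ w.p.1. The support of $\mu$ lies in $(0,\infty)$ because $\gamma\ne1$ and $\lambda_->0$. Under the one-interval condition, it remains to check that $\Xi(x_-)>0$.

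For $\gamma>1$ this follows from (10), since $G(x_-)<0$. For $\gamma<1$ we have $\Xi(0)>0$. At a zero of $\Xi$ in $(0,x_-]$, equation (10) would give $G=1/z$, that is $\Xi=1$. So $\mu$ is regular.

*Deconvolution.* Under (3) we have $z=b(\omega+t\Xi_\nu(\omega))$ and $\Xi_\mu(z)=b\,\Xi_\nu(\omega)$. So (10) holds for $(\mu,H)$ near infinity exactly when it holds for $(\nu,H-t)$. Since (10) determines the moments, we recover an identity of [12]:
$$\nu\boxplus t=\mathrm{MP}(H)\iff\nu=\mathrm{MP}(H-t).$$

It remains to decide when $\mathrm{MP}(H-t)$ is carried by $[0,\infty)$. This clearly holds for $t\le\lambda_-$, so let $t>\lambda_-$. The $M$ singular values of $W/\sqrt N$ are asymptotically bounded away from zero and infinity. For $\gamma<1$, the min-max principle therefore gives $\mathrm{MP}(H-t)$ mass on the negative axis.

For $\gamma>1$, the same bounds show that the lower edge of $\mathrm{MP}(H-t)$ is continuous and strictly decreasing in $t$. By the description of the support in [15, §4], this edge is the supremum of
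$$\frac1G+\int\frac{\lambda-t}{1-c(\lambda-t)G}\,dH$$
over those $G<0$ for which $u=t+1/(cG)<\lambda_-$. The expression is positive exactly when $(t-u)\int(\lambda-u)^{-1}dH<1-c$.

So in both cases $\mathrm{MP}(H-t)$ is carried by $[0,\infty)$ if and only if $t\le D_c$. Theorem 3 now gives every statement about $\Lambda$ and $\hat\theta_n$.

*Gaussian codes for $D\le\lambda_-$.* Fix $D'<D$, and let $w_n$ be the law of a uniformly rotated copy of $(\Sigma_n-D'I)_+$. The resulting mixture is invariant, so it is a mixture of the $Q_\theta$, and $L_{w_n}\ge\Lambda$.

Its codewords have spectrum $\mathrm{MP}(H-D')$. With probability tending to one, they lie within $\operatorname{dist}$ $o(1)$ of a fixed orbit that is efficient at level $D'$. Hence $L_{w_n}(X)/np\le R_L(D')+o(1)$. Now let $D'\uparrow D$ slowly.

*Deficiency.* Let $\mathcal X_n$ be invariant sets of probability tending to one, such that every sequence $X_n\in\mathcal X_n$ has spectrum $\mu$. In regimes 2 and 3 we claim that, for some $\epsilon>0$ and all large $n$,
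$$E_g\,Q^K(B(gX,D))\le e^{-\Lambda(X,D)-2\epsilon np}\qquad\text{for all }K\text{ and all }X\in\mathcal X_n.\tag{11}$$
The law of the data is invariant under $g$. So integrating (11) against $w_n$ and applying Markov's inequality proves deficiency.

Suppose (11) fails. Then along a subsequence there are $X_n,K_n$ for which the left side is at least $e^{-\Lambda-o(n^2)}$. Let $Y(W)=WK_n^{1/2}/\sqrt N$, transposed if $p>n$, and let $\theta(W)$ be its squared singular values. By (1), the left side equals $E\,Q_{\theta(W)}(B(X_n,D))$, and the integrand is at most $e^{-\Lambda}$.

So $\theta(W)$ is efficient on a set of Gaussian measure $e^{-o(n^2)}$. By concentration, with probability tending to one, some $W'$ in this set has $\|W-W'\|_F=o(n)$.

The spectral distributions of the $K_n$ are tight. Otherwise, along a subsequence, the top $\epsilon'p$ eigenvalues tend to infinity for some $\epsilon'>0$. The restriction of $W$ to their eigenspace has squared norm of order $np$, and so does that of $W'$. Then $d(Y(W'),0)\to\infty$, which is impossible because $Y(W')$ lies in some $B(gX_n,D)$.

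Pass to a subsequence on which these distributions converge to a law $H'$ on $[0,\infty)$. For every $\epsilon'>0$, the difference $Y(W)-Y(W')$ is a matrix of rank at most $\epsilon'p$ plus one of Frobenius norm $o(\sqrt n)$. The two matrices therefore have the same limiting spectral distribution, and $\mathrm{MP}(H')$ is an optimal spectrum.

In regime 2, uniqueness and injectivity give $H'=H-D$, which charges the negative axis. In regime 3, an optimal spectrum is discrete with positive mean, so it has an atom in $(0,\infty)$, whereas $\mathrm{MP}(H')$ has none. Both are contradictions, and (11) follows. ∎

Finally, we verify the sufficient condition stated after Theorem 2. Let $u(z)$ be the reciprocal of the Cauchy transform of the limiting spectrum of $W\Sigma_nW^T/n$, zeros included. Then $z=u+\gamma u\int\lambda(u-\lambda)^{-1}dH$. Taking imaginary parts gives
$$\Upsilon(u):=\gamma\int\frac{\lambda^2\,dH}{|u-\lambda|^2}<1\qquad\text{for }\operatorname{Im}z>0 .$$
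At a point $x>0$ where the density vanishes, $u$ has a finite real limit, and $\Upsilon(u)\le1$ by Fatou's lemma.

Suppose $H$ is supported on an interval, with a density bounded below there. Then the real solutions of $\Upsilon\le1$ form two half-lines, one on each side of that interval. On them $dz/du=1-\Upsilon$, so by [15, §4] their images are two half-lines on which the density vanishes. The density is therefore positive exactly on the interval between these images.

## References

[1] M. Madiman, M. Harrison and I. Kontoyiannis. A minimum description length proposal for lossy data compression. June 2004.

[2] I. Kontoyiannis and J. Zhang. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inform. Theory*, 48, 2002.

[3] P. A. Chou, M. Effros and R. M. Gray. A vector quantization approach to universal noiseless coding and quantization. *IEEE Trans. Inform. Theory*, 42, 1996.

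[4] V. K. Goyal, J. Zhuang and M. Vetterli. Transform coding with backward adaptive updates. *IEEE Trans. Inform. Theory*, 46, 2000.

[5] A. Mahmood and A. B. Wagner. Minimax rate-distortion. arXiv:2202.04481.

[6] A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

[7] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory*, 40, 1994.

[8] A. Guionnet and J. Huang. Large deviations asymptotics of rectangular spherical integral. arXiv:2106.07146.

[9] S. Belinschi, A. Guionnet and J. Huang. Large deviation principles via spherical integrals. arXiv:2004.07117.

[10] F. Hiai and D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. AMS, 2000.

[11] F. Benaych-Georges. Rectangular random matrices, related convolution. *Probab. Theory Related Fields*, 144, 2009.

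[12] Ø. Ryan and M. Debbah. Multiplicative free convolution and information-plus-noise type matrices. Preprint, 2007.

[13] T. Szwagier and X. Pennec. The curse of isotropy: from principal components to principal subspaces. Preprint, 2023.

[14] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

[15] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

[16] R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.*, 98, 2007.

[17] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10, 1963.

[18] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

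[19] A. Böttcher and B. Silbermann. *Analysis of Toeplitz Operators*. Springer, 2nd edition, 2006.
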